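\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\s}{\boldsymbol{s}}

\begin{document}

\title{First Moment Bounds on the $K$-SAT Threshold from Orientations with Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
First moment upper bounds on the satisfiability threshold are often obtained by orienting the graph of solutions and counting the minimal ones. The orientation is chosen without circuits, so that every satisfiable formula keeps a solution. We ask what the calculation proves when this precaution is dropped. We study the non uniform selections of Boufkhad and Hugel, where a variable sees only the number of true literals in each of its clauses. Our formulas are random $K$-CNF configurations, $K\geq3$, with a prescribed distribution of occurrences that has finite mean and gives a positive proportion of the variables at least $K$ occurrences of each sign. We prove that the calculation remains valid for \emph{every} such orientation. For large formulas the expected number of minimal solutions exceeds the probability of satisfiability, even if almost no formula has a minimal solution. The excess is exponential, uniformly in the orientation, so in the standard model all these bounds stay away from the threshold. Validity can fail once a variable also sees the signs and values of its neighbors.
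\end{abstract}

\section{Introduction}

A random $K$-CNF formula with $n$ variables and $cn$ clauses ceases to be satisfiable when $c$ crosses a threshold. For a long time the upper bounds on this threshold came from the first moment method. Counting all solutions gives $5.191$ for 3-SAT. To do better, one joins two solutions when they differ on a single variable, orients the edges, and counts only the \emph{minimal} solutions, from which no edge leaves \cite{DB,KKKS}. This idea led to $4.506$ \cite{DBM} and, together with a pure literal elimination and a restriction to typical clauses, to $4.490$ \cite{Diaz}. Boufkhad and Hugel \cite{BH} let the direction of an edge depend on the numbers of true literals in the clauses of the flipped variable. Their \emph{non uniform} orientation gives $4.500$ without these two ingredients.

Sharper bounds come from the interpolation method \cite{FL,PT}, guided by survey propagation \cite{MMZ}. It supplies the upper bound in the determination of the threshold for large $K$ \cite{DSS}, and Vorobyev used it to reach $4.268$ for 3-SAT \cite{Vor}. Carenini proved that the threshold exists for all $K\geq3$ \cite{Car}, and a recent preprint of Achlioptas and Vorobyev identifies it with the survey propagation value \cite{AV}. Our subject is the first moment method itself, and we claim no new numerical bound.

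All the selections above are \emph{correct}: the counted quantity $X$ is at least $1$ on every satisfiable formula, so that $\Pr(\SAT)\leq\E X$ by Markov's inequality. Sufficient conditions for correctness are given in \cite{MMW,AM,BH}. The work closest to ours is \cite{BH2}, which proves a general sufficient condition, the Weight Conservation Theorem, and shows by an example that locally normalized weights need not be correct. The conclusion of \cite{BH} suggests that its two requirements, the absence of circuits and a normalization on every edge, may be stronger than necessary.

We ask whether correctness is needed at all. Take the formula
\[
\Phi=\{x\vee\overline{y}\vee\overline{z}\}\enspace,
\]
and let a variable prefer the value $1$ when the two other literals are true, and $0$ when only one is. Writing the seven solutions as words $xyz$, we find the edges
\[
100\to110\to010\to000\to100\enspace,\qquad111\to101\to001\to000\enspace.
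\]
No solution is minimal. At any ratio $c$, a random 3-CNF formula contains a copy of $\Phi$ as a connected component with high probability. Hence an orientation that treats the variables with one occurrence in this way has $X=0$ with high probability, on both sides of the threshold. One can still compute $\E X$, but there is no apparent reason why the result should say anything about satisfiability.

We prove that $\Pr(\SAT)\leq\E X$ holds nevertheless for large $n$. It holds for every orientation that reads the same information as in \cite{BH}, for every $K\geq3$, and for every distribution of occurrences with finite mean in which a positive proportion of the variables occur at least $K$ times with each sign. It also holds for fractional weights, which need only be normalized on average. The proof places between the two quantities a one-parameter form of the survey propagation bound. Interpolation shows that this bound is above $\Pr(\SAT)$. Our contribution is to show that it is strictly below all the first moments in question, by means of Brouwer's theorem and an entropy inequality. In particular, in the standard model no choice of these weights can approach the threshold.

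Section \ref{sec:def} describes the models and the weights. Section \ref{sec:sel} states the main theorem, characterizes correctness within the natural class of rules containing that of \cite{BH}, and shows where the theorem stops. Section \ref{sec:fm} bounds the first moment from below. The interpolation and the entropy inequality are proved in the appendices.

\section{Definitions and Notations}\label{sec:def}

Fix $K\geq3$. A \emph{list} gives each of $n$ variables $x$ a number $p_x$ of positive and a number $q_x$ of negative labelled occurrences. Their total is $N=KM$, with $M$ an integer. A random \emph{configuration} places the occurrences in the $N$ bins of $M$ clauses by a uniform bijection. As in \cite{BH}, probabilities and expectations refer to configurations. A configuration is a \emph{legal formula} if no clause contains a variable twice. Exponential upper bounds on $\Pr(\SAT)$ carry over to legal formulas whenever legality has probability $e^{-o(n)}$.

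\subsection{Models}

A \emph{model} is a probability distribution $d=(d_{p,q})$ on $\mathbb{N}^2$ with $\sum(p+q)d_{p,q}=Kc$, where $0<c<\infty$. We compare models in the norm
\[
\|d-d'\|=\sum_{p,q}(1+p+q)\,|d_{p,q}-d'_{p,q}|\enspace.
\]
Let $\hat d$ be the empirical distribution of the pairs $(p_x,q_x)$ of a list. A sequence of lists \emph{tends to} $d$ if $n\to\infty$ and $\|\hat d-d\|\to0$. In that case $M/n\to c$ and $\max_x(p_x+q_x)=o(n)$.

We call $d$ \emph{rich} if $d_{p,q}>0$ for some $p,q\geq K$. In the \emph{standard model} all literals are independent and uniform. Given its list, such a formula is a random configuration, and $\hat d$ tends in probability to the product of two Poisson laws of mean $Kc/2$. This model is rich for all $c$. The three almost balanced models of \cite{BH} are rich for $c\geq2$. All four depend continuously on $c$.

\subsection{Types of Clauses and Labels of Variables}

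Given an assignment, a clause has \emph{type} $t$ if it contains $t$ true literals. The \emph{support} of an occurrence is the number of true literals in the $K-1$ other bins of its clause. The \emph{view} of a variable is the vector $\s=(s_o)$ of the supports of its occurrences $o$. Its \emph{label} is the pair $(\s,v)$, where $v$ is its value. There are three kinds of labels:
\begin{description}
\item[forbidden:] some false occurrence has support $0$;
\item[forced:] some occurrences have support $0$, and all of them are true;
\item[free:] no occurrence has support $0$.
\end{description}
An assignment is a solution exactly when no label is forbidden. In a solution of a legal formula, the variables that can be flipped are those with a free label, and a flip leaves the view of the flipped variable unchanged.

For $K=3$ the label determines the type $(i,j,k,l,m,v)$ of \cite{BH}: the numbers $i,j,k$ count the true occurrences of supports $0,1,2$, and $l,m$ count the false occurrences of supports $1,2$.

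Each variable $x$ gives its labels weights $\omega_x(\s,v)\geq0$, forbidden labels having weight $0$. The weights may depend on $x$, on $n$ and on the list, but not on the configuration. With $\s_x(\sigma)$ the view of $x$ under $\sigma$, the total weight of the solutions is
\[
X=\sum_{\sigma\in\{0,1\}^n}\ \prod_x\omega_x(\s_x(\sigma),\sigma_x)\enspace.
\]

\section{Selection of Solutions without Correctness}\label{sec:sel}

\subsection{Admissible Weights}

In \cite{BH} forced labels have weight $1$, and every free view satisfies
\begin{equation}\label{eq:pair}
\omega_x(\s,0)+\omega_x(\s,1)=1\enspace.
\end{equation}
Such weights with values in $\{0,1\}$ orient each edge of the graph of solutions towards the value of weight $1$, and $X$ then counts the minimal solutions. We allow more general weights.

\begin{definition}
The weights are \emph{admissible} if for every variable $x$:
\begin{enumerate}
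\item every forced label has weight at least $1$;
\item for every free view $\s$, the average of $\omega_x(\s',0)+\omega_x(\s',1)$ over the vectors $\s'$ obtained by permuting the entries of $\s$ is at least $1$.
\end{enumerate}
\end{definition}

Nothing is assumed about circuits. To state the result, put
\begin{align}
A_{p,q}(\eta)&=(1-\eta)^p+(1-\eta)^q-(1-\eta)^{p+q}\enspace,\nonumber\\
S(\xi)&=\sum_{p,q}d_{p,q}\ln A_{p,q}(\xi^{K-1})-(K-1)\,c\ln(1-\xi^K)\enspace,\label{eq:S}
\end{align}
and $S^*(d)=\inf_{0\leq\xi<1}S(\xi)$. If each occurrence of a variable is marked independently with probability $\eta$, then $A_{p,q}(\eta)$ is the probability that the marks do not fall on both signs. Thus
\begin{equation}\label{eq:Abound}
(1-\eta)^{(p+q)/2}\leq A_{p,q}(\eta)\leq1\enspace.
\end{equation}
Together with $1-\xi^K\leq2(1-\xi^{K-1})$, this gives $S\geq-(K-1)c\ln2$, so $S^*(d)$ is finite. The function $S$ is the survey propagation complexity \cite{MMZ} evaluated with all surveys equal, a restriction in the spirit of the factorized Ansatz of \cite{FLRZ}.

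\begin{theorem}\label{thm:main}
Let $K\geq3$ and let $d$ be a model.
\begin{enumerate}
\item[(a)] Along any sequence of lists tending to $d$, $\limsup\frac1n\ln\Pr(\SAT)\leq S^*(d)$.
\item[(b)] If $d$ is rich, there is $\gamma>0$ such that
\[
\E X\geq e^{(S^*(d)+\gamma)n}
\]
for all lists with $n\geq1/\gamma$ and $\|\hat d-d\|\leq\gamma$, and all admissible weights.
\end{enumerate}
Hence, along lists tending to a rich model and for $n$ large enough, all admissible weights satisfy $\Pr(\SAT)\leq e^{-\gamma n/2}\,\E X$.
\end{theorem}

Part (a) uses known interpolation arguments, which we give in appendix \ref{app:int} in the form that we need. Part (b) is proved in section \ref{sec:fm}. Besides validating all these first moments, it limits what they can achieve.

\begin{corollary}\label{cor:gap}
Let $d^{(c)}$ be a model of ratio $c$ depending continuously on $c$. Assume that $d^{(c_0)}$ is rich, and that $c_0$ is a limit of ratios $c$ at which $\Pr(\SAT)=e^{-o(n)}$ along some sequence of lists tending to $d^{(c)}$. Then there are $\varepsilon,\gamma>0$ such that, for $|c-c_0|\leq\varepsilon$ and along any lists tending to $d^{(c)}$, all admissible weights satisfy $\E X\geq e^{\gamma n}$ for large $n$. This applies to the threshold $c_0$ of the standard model for every $K\geq3$.
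\end{corollary}

\begin{proof}
At the ratios approaching $c_0$, part (a) gives $S(\xi)\geq0$ for every $\xi$. By \eqref{eq:Abound}, $S(\xi)$ is continuous in $d$, so $S^*(d^{(c_0)})\geq0$. Take $\gamma$ from part (b) for $d^{(c_0)}$, and choose $\varepsilon$ so that $\|d^{(c)}-d^{(c_0)}\|\leq\gamma/2$ whenever $|c-c_0|\leq\varepsilon$. \qed
\end{proof}

\subsection{Which Rules Are Correct?}

We now measure how much of theorem \ref{thm:main} lies outside the reach of Markov's inequality. For a variable with a free view, and for $1\leq s\leq K-1$, let $\rho_s$ be its number of positive occurrences of support $s$ minus its number of negative occurrences of support $s$. A \emph{rule} is a function $f:\mathbb{Z}^{K-1}\to[0,1]$. It gives weight $1$ to forced labels, and weights $f(\rho)$ and $1-f(\rho)$ to the free labels $(\s,1)$ and $(\s,0)$. Every rule is admissible.

The selection of \cite{DB} is the rule $f\equiv1$. For $K=3$, those of \cite{DBM} and \cite{BH} are the indicators of $\rho_1+\rho_2\geq0$ and of $\alpha\rho_1+\rho_2\geq0$. A rule is \emph{correct} if $X\geq1$ on every satisfiable legal formula.

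\begin{theorem}\label{thm:rules}
A rule $f$ is correct if and only if, for every $z\in\mathbb{Z}^{K-1}$ whose entries sum to $0$, the function $\rho\mapsto f(\rho+z)-f(\rho)$ is everywhere non negative or everywhere non positive. A correct rule with values in $\{0,1\}$ creates no circuit in any legal formula.
\end{theorem}

\begin{proof}
\emph{Necessity.} On $K$ variables, the $2^K-1$ clauses satisfied by the all-one assignment have no other solution, and in that solution all labels are forced. Copies of this block provide true and false constants of weight $1$.

Let $x,y$ be two further variables and $(e_s)$ the canonical basis of $\mathbb{Z}^{K-1}$. For $1\leq s\leq K-2$, complete $x\vee y$ into a clause with $s$ true and $K-2-s$ false constants. Up to constant vectors, this clause contributes $\sigma_y(e_{s+1}-e_s)$ to $\rho(x)$ and $\sigma_x(e_{s+1}-e_s)$ to $\rho(y)$. Starting from $x\vee\overline y$ reverses both signs. The vectors $e_{s+1}-e_s$ generate all integer vectors of sum $0$. Moreover, for $1\leq s\leq K-1$, a clause made of one literal of $x$, of $s$ true constants and of false constants adds $\pm e_s$ to $\rho(x)$, and likewise for $y$.

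Hence for any $\rho,\rho'$ and any $z$ of sum $0$ there is a legal formula with four solutions, in which $\rho(x)=\rho+\sigma_yz$ and $\rho(y)=\rho'+\sigma_xz$. Write $f_v=f(\rho+vz)$ and $f'_v=f(\rho'+vz)$. The total weight of this formula is
\[
f_1f'_1+f_0(1-f'_1)+(1-f_1)f'_0+(1-f_0)(1-f'_0)=1+(f_1-f_0)(f'_1-f'_0)\enspace.
\]
So the two differences cannot have opposite signs.

\emph{Sufficiency.} Let $P$ be the set of vectors $z$ of sum $0$ such that $f(\cdot+z)\geq f$. It contains $0$, is closed under addition, and contains $z$ or $-z$ for each $z$ of sum $0$. Draw independent uniform numbers $\theta_x\in(0,1)$. Orient an edge that flips $x$ towards the value $1$ if $f(\rho(x))>\theta_x$, and towards $0$ otherwise. The mean number of minimal solutions is then $X$. It suffices to show that none of these orientations has a circuit, which also proves the last assertion.

Let $C_s$ be the number of clauses of type greater than $s$. Raising $x$ from $0$ to $1$ adds $\rho(x)$ to the vector $C=(C_1,\dots,C_{K-1})$, and lowering $x$ subtracts it. Along a circuit, match each raising of a variable with a lowering of the same variable. Let $\rho$ and $\rho'$ be its vectors at these two steps. Both have sum $p_x-q_x$, and $f(\rho)>\theta_x\geq f(\rho')$. Thus $z=\rho-\rho'$ satisfies $-z\notin P$, and so $z\in P$. Since $C$ returns to its initial value, the vectors $z$ of all the pairs add up to $0$. The opposite of one of them is therefore the sum of the others and lies in $P$, a contradiction. \qed
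\end{proof}

For $K=3$ the condition says that $f$ is monotone on each line $\rho_1+\rho_2=\mathrm{const}$, in the same direction on all lines. Theorem \ref{thm:main} puts no condition on $f$.

\subsection{Limits of the Result}

Theorem \ref{thm:main} takes the expectation over all configurations of a list, and lets a variable see only its supports. Neither feature can simply be dropped.

\begin{proposition}\label{prop:limits}
Consider the standard model with $K=3$, and the rule $f(\rho)=\mathbf{1}_{|\rho_2|>|\rho_1|}$.
\begin{enumerate}
\item[(a)] For every $c>0$, this rule gives $X=0$ with high probability.
\item[(b)] Let $\mathcal T$ be the event that at least $M/4$ clauses have exactly one positive literal. At $c=1/100$, along lists tending to the model, this rule gives $\E(X\mathbf{1}_{\mathcal T})=0$ for large $n$.
\item[(c)] There is an orientation, in which a variable sees the signs and truth values of the other literals in its clauses, such that $\E X\leq2^{-M/2}$ for large $n$ along the same lists.
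\end{enumerate}
\end{proposition}

A random formula at $c=1/100$ belongs to $\mathcal T$ and is satisfiable with high probability \cite{BFU}. So in cases (b) and (c) the first moment leads to a false conclusion. By (b), admissibility alone does not justify a restriction to typical clauses as in \cite{Diaz}.

\begin{proof}
Call a clause \emph{isolated} if each of its variables has a single occurrence. The weight $X$ is a product over connected components. On an isolated clause with exactly one positive literal, $f$ is the orientation described in the introduction, so that the factor is $0$. The expected number of such clauses is $(\frac38e^{-9c}+o(1))M$. Their number is concentrated, since changing one literal changes it by at most $3$. This proves (a).

At $c=1/100$, the variables with several occurrences have $(1-e^{-3c}+o(1))\,3M$ occurrences in total. Hence, for large $n$, every configuration has fewer than $0.09M$ non isolated clauses. This proves (b).

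For (c), a variable prefers $1$ unless it has exactly one occurrence. In that case its preference is as follows.
\begin{itemize}
\item If the three signs of its clause agree, it prefers its literal to be true.
\item If its literal is one of two with the majority sign, it prefers this literal to have the truth value of the minority literal.
\item If its literal is the minority one, it prefers it to be true exactly when some majority literal is false.
\end{itemize}
An isolated clause with equal signs has one minimal solution. An isolated clause with mixed signs has none. Indeed, if the minority literal is true, a false majority literal can move, and if there is none the minority literal can. If the minority literal is false, it can move unless both majority literals are true, and then they can.

Thus $X\leq8^{0.09M}$, and $X=0$ unless at least $0.91M$ clauses have equal signs. The signs of a configuration are distributed as independent fair signs conditioned on their total, an event of probability $e^{-o(n)}$. Therefore
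\[
\E X\leq8^{0.09M}\cdot2^M4^{-0.91M}e^{o(n)}=2^{-0.55M}e^{o(n)}\enspace.
\]
This proves (c). \qed
\end{proof}

\subsection{Summary of Results}

Table \ref{tab:sum} compares correctness with the inequality that correctness is meant to ensure.

\begin{table}
\centering
\caption{Correctness, and validity of the first moment bound in rich models.}\label{tab:sum}
\begin{tabular}{|l|c|c|}
\hline
selection & correct & $\Pr(\SAT)\leq\E X$ for large $n$\\
\hline
rules meeting the condition of theorem \ref{thm:rules} & yes & yes\\
\hline
all other rules & no & yes\\
\hline
admissible weights & not always & yes\\
\hline
orientations reading signs and values & not always & not always\\
\hline
\end{tabular}
\end{table}

\section{Lower Bound on the First Moment}\label{sec:fm}

Suppose that theorem \ref{thm:main}(b) fails for a rich model $d$. Then there are lists tending to $d$, and admissible weights, such that
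\begin{equation}\label{eq:contra}
\limsup\tfrac1n\ln\E X\leq S^*(d)\enspace.
\end{equation}
Lowering weights lowers $X$, so we may assume equality in both admissibility conditions.

The first moment is a sum over all distributions of labels. Its largest term depends on the weights in a complicated way, and we do not look for it. We look instead for a term in which the supports are drawn independently, because there the weights cancel.

\subsection{Expression of the First Moment}

A \emph{labelling} $L$ gives each variable a label that is not forbidden. Let $\omega(L)$ be the product of the weights of its labels. Let $T_s$ and $F_s$ be its numbers of true and false occurrences of support $s$, with $F_0=F_K=0$. We call $L$ \emph{feasible} if there are integers $M_1,\dots,M_K\geq0$ such that
\begin{equation}\label{eq:feas}
T_{t-1}=tM_t\enspace,\qquad F_t=(K-t)M_t\qquad(1\leq t\leq K)\enspace.
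\end{equation}
The labels of a solution form a feasible labelling, with $M_t$ the number of clauses of type $t$.

To build a configuration that realizes a feasible labelling, we choose the types of the clauses and the positions of their true bins. We then distribute the occurrences of each truth value and support among the corresponding bins. Hence $\E X=\sum_{L\text{ feasible}}\omega(L)R(L)$, where
\begin{equation}\label{eq:R}
R(L)=\frac{M!}{N!}\prod_{t=1}^K\binom Kt^{M_t}\frac{(tM_t)!\,((K-t)M_t)!}{M_t!}\enspace.
\end{equation}

\subsection{Independent Supports}

Let $\Delta$ be the polytope of probability vectors $\nu=(\nu_0,\dots,\nu_{K-1})$ with $\nu_0\leq2/K$. For every variable $x$,
\begin{equation}\label{eq:neutral}
\sum_{\s,v}\omega_x(\s,v)\prod_o\nu_{s_o}=A_{p_x,q_x}(\nu_0)\enspace.
\end{equation}
Indeed the two labels of a view have total weight $0$ if the view has zeros on both signs, and $1$ if it has zeros on exactly one sign. For free views the total weight is $1$ on average over permutations, and permutations leave $\prod_o\nu_{s_o}$ unchanged.

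We set aside a few variables, which will serve to meet \eqref{eq:feas} exactly. Put
\[
\lambda=\Bigl\lceil\bigl(K\textstyle\sum_x(p_x+q_x)^2\bigr)^{1/2}\Bigr\rceil\enspace,\qquad r=K^2(\lambda+1)\enspace.
\]
Both numbers are $o(n)$. Fix $p_0,q_0\geq K$ with $d_{p_0,q_0}>0$. For large $n$ we can choose $r$ variables with $(p_x,q_x)=(p_0,q_0)$, which form the \emph{reserve}. The other variables are \emph{ordinary}, and have $N'=N-o(n)$ occurrences.

For $\nu\in\Delta$, label the ordinary variables independently, giving $x$ the label $(\s,v)$ with probability
\begin{equation}\label{eq:law}
\frac{\omega_x(\s,v)\prod_o\nu_{s_o}}{A_{p_x,q_x}(\nu_0)}\enspace.
\end{equation}
We write $\Pr_\nu$ and $\E_\nu$ for this law. From now on $T_s$ and $F_s$ count only the occurrences of ordinary variables.

\begin{lemma}\label{lem:fix}
There are $\nu\in\Delta$ and real numbers $\mu_1,\dots,\mu_K\geq0$ such that $\E_\nu T_{t-1}=t\mu_t$ and $\E_\nu F_t=(K-t)\mu_t$ for $1\leq t\leq K$.
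\end{lemma}

\begin{proof}
Put $J_t=(K-t)\E_\nu T_{t-1}-t\,\E_\nu F_t$ for $1\leq t\leq K-1$, and $J_0=J_K=0$. We must find a point where all $J_t$ vanish. Consider the continuous vector field $V_s=J_s-J_{s+1}$, $0\leq s\leq K-1$, on $\Delta$. Its coordinates sum to $0$. We check that it points out of no face.
\begin{enumerate}
\item If $\nu_s=0$, then $T_s=F_s=0$ almost surely. So $J_s\geq0\geq J_{s+1}$, and $V_s\geq0$.
\item Let $\nu_0=2/K$ and $u=1-\nu_0$. A variable with $(p,q)$ occurrences contributes
\[
\nu_0\,\frac{pu^q+qu^p}{A_{p,q}(\nu_0)}\geq\nu_0\,\frac{pu^q+qu^p}{u^p+u^q}\geq\nu_0\,\frac{p+q}2
\]
to $\E_\nu T_0$, the last step using $(p-q)(u^q-u^p)\geq0$. Thus $\E_\nu T_0\geq N'/K$. Since $F_1\leq N'-T_0$, we get $J_1\geq K\E_\nu T_0-N'\geq0$, that is, $V_0\leq0$.
\end{enumerate}
Consequently, for each $\nu\in\Delta$ there is $h>0$ with $\nu+hV(\nu)\in\Delta$.

Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem the map $\nu\mapsto\Pi(\nu+V(\nu))$ has a fixed point $\nu$. There $\langle V(\nu),\nu'-\nu\rangle\leq0$ for all $\nu'\in\Delta$. Taking $\nu'=\nu+hV(\nu)$ gives $V(\nu)=0$, so that all $J_t$ equal $J_0=0$. \qed
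\end{proof}

Fix such a $\nu$ for each $n$, and note that $K\sum_t\mu_t=N'$. Call a labelling of the ordinary variables \emph{good} if it has positive probability and all its counts $T_s,F_s$ are within $\lambda$ of their means. There are at most $2K$ counts to control, each of variance at most $\frac14\sum_x(p_x+q_x)^2\leq\lambda^2/(4K)$. By Chebyshev's inequality,
\begin{equation}\label{eq:good}
\Pr\nolimits_\nu(\text{good})\geq\tfrac12\enspace.
\end{equation}

\begin{lemma}\label{lem:reserve}
Every good labelling extends to a feasible labelling in which all labels of the reserve are forced and $|M_t-\mu_t|\leq r(p_0+q_0)$ for all $t$.
\end{lemma}

\begin{proof}
We arrange all occurrences into satisfied clauses, respecting the prescribed supports, and read off the labels of the reserve.

Prepare $\lceil\mu_t\rceil+\lambda$ empty clauses of each type $t$. They have room for all ordinary occurrences, with their prescribed truth values and supports. At most $K^2(\lambda+1)=r$ bins remain empty.

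Give each reserve variable the value that makes $p=\max(p_0,q_0)$ of its occurrences true and $q=\min(p_0,q_0)$ false. With one true and $K-1$ false occurrences of each of them, form $r$ new clauses of type $1$. Every reserve variable now has a true occurrence of support $0$. There remain $r(p-1)\geq r$ true and $r(q-K+1)\geq r$ false occurrences, enough to fill the empty bins.

After that, at least $r(p-2)$ true and at most $r(q-K+1)\leq r(p-2)$ false occurrences remain. Their total is a multiple of $K$, so they can be grouped into clauses that each contain a true occurrence. Finally, the numbers $M_t-\mu_t$ are non negative and sum to $r(p_0+q_0)/K$. \qed
\end{proof}

\subsection{Comparison with the Function $S$}

Keep in $\E X$ one such extension of each good labelling. The reserve has weight $1$. So by \eqref{eq:law} and \eqref{eq:good},
\begin{equation}\label{eq:lower}
\E X\geq\frac12\prod_{x\text{ ordinary}}A_{p_x,q_x}(\nu_0)\cdot\min_{\text{good}}\Bigl(R\prod_s\nu_s^{-(T_s+F_s)}\Bigr)\enspace,
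\end{equation}
where $R$ is evaluated at the extension. Here and below, factors with exponent $0$ and terms with coefficient $0$ are omitted.

Pass to a subsequence along which $\mu_t/M$ tends to some $\beta_t$ and the vector $\nu$ converges. From now on $\nu$ denotes its limit. We have $\sum_t\beta_t=1$. We evaluate the factors of \eqref{eq:lower}, uniformly over good labellings.
\begin{enumerate}
\item By \eqref{eq:Abound}, $|\ln A_{p,q}(\eta)|\leq(p+q)\ln3$ for $\eta\leq2/K$. Hence the logarithm of the product over $x$, divided by $n$, tends to $\sum d_{p,q}\ln A_{p,q}(\nu_0)$.
\item By \eqref{eq:R}, lemma \ref{lem:reserve} and Stirling's formula, $\frac1M\ln R$ tends to
\[
\sum_{t=1}^K\beta_t\Bigl(\ln\tbinom Kt-\ln\beta_t+t\ln\frac{t\beta_t}K+(K-t)\ln\frac{(K-t)\beta_t}K\Bigr)\enspace.
\]
\item Each factor of the last product is at least $1$. So the lower limit of its logarithm divided by $M$ is at least
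\[
-\sum_{t=1}^K\beta_t\bigl(t\ln\nu_{t-1}+(K-t)\ln\nu_t\bigr)\in[0,+\infty]\enspace.
\]
\end{enumerate}
Define $\xi\in[0,1)$ by $\nu_0=\xi^{K-1}$, and put
\begin{equation}\label{eq:B}
g_s=\frac{\nu_s}{\binom{K-1}s}\enspace,\qquad B_t=\binom Kt\bigl(g_{t-1}^{\,t}\,g_t^{\,K-t}\bigr)^{1/(K-1)}\quad(0\leq t\leq K)\enspace.
\end{equation}
In particular $B_0=\xi^K$. Since $\binom{K-1}{t-1}=\frac tK\binom Kt$ and $\binom{K-1}t=\frac{K-t}K\binom Kt$, the three contributions add up to
\begin{equation}\label{eq:limit}
\liminf\frac1n\ln\E X\geq\sum_{p,q}d_{p,q}\ln A_{p,q}(\xi^{K-1})+(K-1)\,c\sum_{t=1}^K\beta_t\ln\frac{\beta_t}{B_t}\enspace.
\end{equation}

The next lemma is a case of Finner's inequality \cite{Fin}. We prove it, with its case of equality, in appendix \ref{app:ent}.

\begin{lemma}\label{lem:ent}
We have $\sum_{t=0}^KB_t\leq1$. Equality implies that $B_t=\binom Kt(1-\xi)^t\xi^{K-t}$ for all $t$.
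\end{lemma}

By the log-sum inequality and lemma \ref{lem:ent},
\begin{equation}\label{eq:logsum}
\sum_{t=1}^K\beta_t\ln\frac{\beta_t}{B_t}\geq-\ln\sum_{t=1}^KB_t\geq-\ln(1-\xi^K)\enspace.
\end{equation}
So the right-hand side of \eqref{eq:limit} is at least $S(\xi)\geq S^*(d)$.

\subsection{Strictness of the Inequality}

In view of \eqref{eq:contra}, $\xi$ must minimize $S$, and both inequalities of \eqref{eq:logsum} must be equalities. The first makes $(\beta_t)$ proportional to $(B_t)_{t\geq1}$. The second then gives
\[
\beta_t=\binom Kt\frac{(1-\xi)^t\xi^{K-t}}{1-\xi^K}\enspace.
\]
Write $\eta=\xi^{K-1}$ and $u=1-\eta$. We count in two ways the mean number of false occurrences under the law \eqref{eq:law}, divided by $n$. By lemma \ref{lem:fix} it tends to
\[
c\sum_{t=1}^K(K-t)\beta_t=\frac{Kc\,\xi u}{1-\xi^K}\enspace.
\]
On the other hand, the variables with a forced label contribute in the limit
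\[
G=\sum_{p,q}d_{p,q}\,\frac{pu^p(1-u^q)+qu^q(1-u^p)}{A_{p,q}(\eta)}\geq0\enspace.
\]
A variable with $(p_0,q_0)$ occurrences is free with limiting probability at least $u^{p_0+q_0}$, and it always has at least $K$ false occurrences. So the free variables contribute at least $Kd_{p_0,q_0}u^{p_0+q_0}>0$, whatever the weights are. It follows that
\[
\frac{Kc\,\xi u}{1-\xi^K}-G>0\enspace,
\]
and in particular $\xi>0$.

Now differentiate \eqref{eq:S} with respect to $\eta$. This can be done term by term, because the derivative of $\ln A_{p,q}$ is at most $(p+q)/u$ in absolute value. We obtain
\[
u\,\frac{\mathrm dS}{\mathrm d\eta}=\frac{Kc\,\xi u}{1-\xi^K}-G>0\enspace.
\]
Thus $\xi\in(0,1)$ does not minimize $S$. This contradiction proves theorem \ref{thm:main}(b). \qed

\section{Conclusion}

In rich models, and for weights that read only the supports, the first moment bound needs neither the absence of circuits nor the existence of a minimal solution. Constraint \eqref{eq:pair} is needed only on average. The comparison that shows this also keeps all such bounds away from the threshold of the standard model.

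Our constant $\gamma$ comes from a compactness argument, and we have no explicit value for it. We also do not know whether, in one of the four models of \cite{BH}, some incorrect admissible weights give a strictly better bound than all correct ones. By theorem \ref{thm:main}, a numerical search for such weights need not test correctness.

\appendix
\section*{Appendices}

\section{Interpolation for the Probability of Satisfiability}\label{app:int}

We prove theorem \ref{thm:main}(a) by trading clauses for unit clauses, following \cite{FL,PT} and the zero temperature versions \cite{AMM,Vor}. The random walk used to handle prescribed occurrences comes from \cite{Sal,LO}.

Fix $\xi\in[0,1)$ and put $\eta=\xi^{K-1}$. For $Ka+b\leq N$, build a random formula as follows. Choose uniformly $a$ disjoint $K$-tuples of occurrences, which become clauses. Choose uniformly $b$ further occurrences, each of which independently becomes a unit clause with probability $\eta$ and is discarded otherwise. The remaining $U=N-Ka-b$ occurrences are \emph{unused}.

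Let $\ell(a,b)$ be the logarithm of the probability that this formula is satisfiable. Then
\[
\ell(M,0)=\ln\Pr(\SAT)\enspace,\qquad\ell(0,N)=\sum_x\ln A_{p_x,q_x}(\eta)\enspace.
\]
We may assume that $\ell(M,0)$ is finite. The event that all $b$ occurrences are discarded shows that
\begin{equation}\label{eq:end}
\ell(a,b)\geq\ell(a,0)+b\ln(1-\eta)\geq\ell(M,0)+b\ln(1-\eta)\enspace.
\end{equation}

\subsection{One Step}

Let $U\geq K$. When the formula is satisfiable, let $Z$ be the proportion of unused occurrences that are false in all its solutions, and put $z=\E(Z\mid\SAT)$. A new clause destroys satisfiability exactly when each of its literals is false in all solutions. Drawing $K$ unused occurrences with replacement produces a repetition with probability at most $K^2/U$. With Jensen's inequality, this gives
\begin{align}
\ell(a,b+1)-\ell(a,b)&=\ln(1-\eta z)\enspace,\label{eq:unit}\\
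\ell(a+1,b)-\ell(a,b)&\leq\ln(1-z^K+K^2/U)\enspace.\nonumber
\end{align}
By H\"older's inequality, $z\xi^{K-1}+(1-z^K)^{1/K}(1-\xi^K)^{(K-1)/K}\leq1$. Hence, with $C=K(1-\eta)^{-K}$,
\[
(1-z^K+K^2/U)(1-\xi^K)^{K-1}\leq(1-\eta z)^K+K^2/U\leq(1-\eta z)^Ke^{KC/U}\enspace.
\]
Putting $h=-\frac{K-1}K\ln(1-\xi^K)\geq0$, we obtain
\begin{equation}\label{eq:step}
\frac1K\,\ell(a+1,b)+\frac{K-1}K\,\ell(a,b)\leq\ell(a,b+1)+h+\frac CU\enspace.
\end{equation}

\subsection{Iteration}

Let $W=\lceil N^{2/3}\rceil$, with $n$ large. Start a walk at $(0,N-2W)$. From $(a,b+1)$ it moves to $(a+1,b)$ with probability $1/K$, and to $(a,b)$ otherwise. Stop it when its second coordinate is $0$ or fewer than $W$ occurrences are unused.

The number of unused occurrences starts at $2W$ and has independent centered increments of variance $K-1$. The walk makes at most $N$ steps. By Kolmogorov's inequality, this number falls below $W$ with probability at most $KN/W^2=o(1)$. So the final point $(a^*,b^*)$ satisfies $\E b^*=o(n)$. Applying \eqref{eq:step} at each step and \eqref{eq:end} at the final point, we get
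\[
\ell(M,0)-o(n)\leq\E\,\ell(a^*,b^*)\leq\ell(0,N-2W)+N(h+C/W)\enspace.
\]
By \eqref{eq:unit}, $\ell(0,N-2W)\leq\ell(0,N)-2W\ln(1-\eta)$. Therefore
\[
\ln\Pr(\SAT)\leq\sum_x\ln A_{p_x,q_x}(\eta)-(K-1)M\ln(1-\xi^K)+o(n)\enspace.
\]
By \eqref{eq:Abound} the right-hand side is $nS(\xi)+o(n)$. Since $\xi$ is arbitrary, theorem \ref{thm:main}(a) follows. \qed

\section{The Entropy Inequality}\label{app:ent}

We prove lemma \ref{lem:ent} by the argument for Han's inequality \cite{Han}. For $w\in\{0,1\}^{K-1}$ with $s$ ones, put $g(w)=g_s$. This defines a probability distribution. Write $y_{-i}$ for a word $y\in\{0,1\}^K$ deprived of its $i$-th letter. By \eqref{eq:B},
\[
B:=\sum_{t=0}^KB_t=\sum_{y\in\{0,1\}^K}\ \prod_{i=1}^Kg(y_{-i})^{1/(K-1)}\enspace.
\]
We may assume $B>0$. Let $Y$ be a random word whose law is proportional to the terms of the last sum, and let $H$ denote entropy. By Gibbs' inequality and the chain rule,
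\begin{align*}
(K-1)\ln B&=(K-1)H(Y)+\sum_i\E\ln g(Y_{-i})\\
&\leq(K-1)H(Y)-\sum_iH(Y_{-i})\\
&=\sum_i\bigl(H(Y_i\mid Y_{-i})-H(Y_i\mid Y_1,\dots,Y_{i-1})\bigr)\enspace.
\end{align*}
Every term of the last sum is non positive, so $B\leq1$.

If $B=1$, the term $i=1$ vanishes, so $Y_1$ is independent of $Y_{-1}$. The law of $Y$ is invariant under permutations of the letters, which are therefore independent and identically distributed. They are all $0$ with probability $B_0=\xi^K$, so each is $0$ with probability $\xi$. Finally $B_t$ is the probability that $Y$ has $t$ ones, which equals $\binom Kt(1-\xi)^t\xi^{K-t}$. \qed

\end{document}
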